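\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\begin{document}
\title{Welfare Representation via Marginal Treatment Effects:\\ A Proof without the Normalization Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{su2020} express the mean welfare of a treatment assignment rule through the marginal treatment effect (MTE) in an instrumental variable model with endogenous selection. This paper gives a simpler proof of their representation theorem in its full generality. Averaging over the selection unobservable on its original scale removes the instrument. Averaging over it on the uniform scale then produces the MTE. Keeping these two operations apart makes it unnecessary to normalize the model or to transfer its exogeneity and exclusion restrictions from one scale to the other.
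\begin{description}
\item {\bf Keywords:} endogeneity, marginal treatment effects, mean independence, social welfare, treatment choice
\item {\bf JEL Codes:} C14, C21
\end{description}
\end{abstract}

\section{Introduction}

A planner who must decide whom to treat often has data only on people who chose their own treatment.
\citet{su2020,su2024} show that, with an instrument, the mean welfare of any assignment rule can still be written in terms of the marginal treatment effect (MTE) of \citet{bm1987}.
Their decision rules and regret bounds all rest on this representation.
This paper simplifies its proof.

The theorem involves two latent variables.
Its hypotheses relate the instrument to a selection unobservable $\tilde U$, whereas the MTE is defined through the conditional rank $U$ of $\tilde U$.
The proof in \citet{su2020}, the shortest earlier one that I know of, conditions on the instrument and on $U$ together.
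It therefore has to carry both restrictions on the instrument from $\tilde U$ over to $U$.
A normalization lemma does this for exogeneity, and a further step, left implicit there, does it for exclusion.

Neither transfer is needed.
The MTE does not involve the instrument, so the instrument can be eliminated first, using the hypotheses exactly as they are stated.
What remains is the fact that the MTE integrates to the conditional average treatment effect.
The original proof is already short, and the saving in length is accordingly modest.
The main gain is that both of the intermediate claims on which it depends drop out.

{\bf Relation to the Literature:}
The ingredients are classical, and I claim only their use to shorten this proof.
That the MTE integrates to the average treatment effect is due to \citet{hv1999,hv2005}.
\citet{hv2000} point out that their selection model implies the mean independence condition of \citet{manski1990}.
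The first step below is that implication under a mean exclusion restriction, and it is an analogue for means of the contraction property of conditional independence \citep{dawid1979}.
\citet{kt2018} write welfare in terms of the conditional average treatment effect, a connection that \citet{su2020} discuss after proving their theorem.

Among later papers, \citet{cx2022} and \citet{liu2026} represent the welfare of policies that move the instrument, and both work in the normalized model.
\citet[Section 3.1]{cx2022} remark that an instrument is of no use for targeting when treatment is assigned directly.
\citet[Section 2.4]{liu2026} recovers the Sasaki--Ura formula as the case in which the policy induces full compliance.
That paper already dispenses with second moments and convex support, so it is not new that these conditions go unused below.
\citet{bm2026} take the formula as their starting point for risk-averse treatment choice.

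{\bf Organization:}
Section \ref{sec:model} sets out the assumptions.
Section \ref{sec:main} proves the representation and compares the argument with the original one.
Section \ref{sec:app} applies the argument in a setting where the original one is unavailable.
Section \ref{sec:concl} sums up, and the appendix verifies the claims of Section \ref{sec:app}.

\section{The model}\label{sec:model}

The setting is that of \citet{su2020}.
An outcome $Y$ and a binary treatment $D$ are generated by
\begin{equation}\label{eq:model}
Y=DY_1+(1-D)Y_0,
\qquad
D=1\{\tilde\nu(Z)-\tilde U\geq 0\}.
\end{equation}
Here $Y_0$ and $Y_1$ are potential outcomes, $\tilde U$ is a scalar unobservable, and $\tilde\nu$ is an unknown function.
The observed vector $Z=(Z_0',X')'$ consists of instruments $Z_0$ and covariates $X$.
Their Assumption 1 imposes the following conditions.

\begin{assumption}[Model Restrictions]\label{a:model}
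\leavevmode
\begin{enumerate}
\item[(i)] Given $X$, the unobservable $\tilde U$ is independent of $Z_0$.
\item[(ii)] For $d=0,1$, $Y_d$ is square integrable and $E[Y_d\mid Z,\tilde U]=E[Y_d\mid X,\tilde U]$.
\item[(iii)] Given $X$, the distribution of $\tilde U$ is continuous and its support is convex.
\end{enumerate}
\end{assumption}

Write $F_x$ for the distribution function of $\tilde U$ given $X=x$, and let $U=F_X(\tilde U)$.
Part (i), exogeneity, says that $F_X$ is also the distribution function of $\tilde U$ given $Z$.
Part (ii) is the exclusion restriction.
From part (iii) I use only that $F_x$ is continuous for almost every $x$.

The proof relies on the law of total expectation, in the following form.
Let $S$ be an integrable random variable and let $A$ and $B$ be random vectors.
If $h$ is any Borel function with $h(A,B)=E[S\mid A,B]$, and $\mu(\cdot\mid B)$ is any conditional distribution of $A$ given $B$, then
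\begin{equation}\label{eq:total}
E[S\mid B]=\int h(a,B)\,\mu(da\mid B),
\end{equation}
and the integral converges absolutely almost surely.
This is the tower property followed by integration against a conditional distribution \citep[Theorems 6.3 and 6.4]{kallenberg2002}.
The original proof uses both of these facts as well.
Throughout, equalities between random variables hold almost surely.

\section{The main result}\label{sec:main}

A policy is a Borel set $G$ of values of $Z$, and it treats exactly those individuals with $Z\in G$.
Let $\mathcal G$ be any class of policies.
Social welfare and the marginal treatment effect are
$$
W(G)=E[1\{Z\in G\}Y_1+1\{Z\notin G\}Y_0],
\qquad
MTE(u,x)=E[\Delta\mid U=u,X=x],
$$
where $\Delta=Y_1-Y_0$.
The following is Theorem 1 of \citet{su2020}.

\begin{theorem}[Representation]\label{t:main}
If Assumption \ref{a:model} holds, then every $G\in\mathcal G$ satisfies
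\begin{equation}\label{eq:main}
W(G)=E[Y_0]+E\left[1\{Z\in G\}\int_0^1 MTE(u,X)\,du\right].
\end{equation}
\end{theorem}

\begin{proof}
Apply \eqref{eq:total} to $\Delta$ with $(A,B)=(\tilde U,Z)$.
By (ii) and (i), respectively, $h$ and $\mu$ can be chosen to depend on $Z$ only through $X$.
Thus $E[\Delta\mid Z]$ is a function of $X$, and so it equals $E[\Delta\mid X]$.

For $0<t<1$, continuity of $F_x$ gives $\{v:F_x(v)\leq t\}=(-\infty,c]$ for some $c$ with $F_x(c)=t$.
Hence $P(U\leq t\mid X=x)=t$, and \eqref{eq:total} with $(A,B)=(U,X)$ yields
\begin{equation}\label{eq:chain}
E[\Delta\mid Z]=E[\Delta\mid X]=\int_0^1 MTE(u,X)\,du.
\end{equation}
Multiply by $1\{Z\in G\}$, take expectations, and add $E[Y_0]$.
\end{proof}

Because \eqref{eq:total} holds for every choice of $h$, the proof covers every version of the MTE.
It also shows that the inner integral in \eqref{eq:main} exists and is integrable.

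For comparison, \citet{su2020} condition on the pair $(U,Z)$, and to do so they need two claims:
\begin{align}
U\mid Z&\sim\text{Uniform}(0,1),\label{eq:old1}\\
E[\Delta\mid Z,U]&=MTE(U,X).\label{eq:old2}
\end{align}
Claim \eqref{eq:old1} is part (ii) of their normalization lemma, which is proved in their appendix by combining exogeneity with the inverse of $F_X$.
They attribute claim \eqref{eq:old2} to Assumption \ref{a:model} (ii).
The claim is correct, but the assumption concerns $\tilde U$, and mean independence given a variable does not in general imply mean independence given a function of that variable.
A complete proof therefore needs one more argument, for instance that $\tilde U$ is almost surely a measurable function of $(U,X)$.

The proof above never considers $U$ jointly with the instrument.
In place of \eqref{eq:old1}, it uses only the probability integral transform given $X$, which it proves in one line without any independence condition.
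It does not use \eqref{eq:old2}, and it never recovers $\tilde U$ from $U$.

None of its intermediate statements is stronger than the theorem itself.
Indeed, \eqref{eq:main} for all Borel $G$ says that the two ends of \eqref{eq:chain} agree, and conditioning on $X$ then gives both equalities in \eqref{eq:chain}.
Likewise, the outcomes $Y_0=0$ and $Y_1=1\{U\leq t\}$ satisfy Assumption \ref{a:model} (ii), and for them the theorem reads $P(U\leq t\mid Z)=t$.
In particular, \eqref{eq:old1} is now a consequence of the representation.

\section{Applications to other normalizations}\label{sec:app}

The proof uses only one property of $U$, namely that it is uniform given $X$.
Any other variable with this property may take its place, even one that depends on the instrument.

\begin{corollary}\label{c:index}
Let Assumption \ref{a:model} (i) and (ii) hold, with square integrability weakened to integrability.
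Let $V$ be uniform on $[0,1]$ given $X$, and put $M_V(u,x)=E[\Delta\mid V=u,X=x]$.
Then every $G\in\mathcal G$ satisfies
$$
W(G)=E[Y_0]+E\left[1\{Z\in G\}\int_0^1 M_V(u,X)\,du\right].
$$
\end{corollary}

See Appendix \ref{app:index} for the proof.
The corollary confirms that \eqref{eq:old1} and \eqref{eq:old2} are not being used in disguise.
For example, let $X$ be constant, let $\tilde U$ and $Z_0$ be independent standard normal variables with distribution function $\Phi$, and set
\begin{equation}\label{eq:example}
Y_0=0,\qquad Y_1=\tilde U,\qquad V=\Phi\big((\tilde U+Z_0)/\sqrt2\big).
\end{equation}
With $(V,M_V)$ in place of $(U,MTE)$, both \eqref{eq:old1} and \eqref{eq:old2} are false, while both equalities in \eqref{eq:chain} remain true.
Appendix \ref{app:example} gives the calculation.

\section{Conclusion}\label{sec:concl}

The welfare representation of \citet{su2020} follows from averaging the treatment effect twice: over $\tilde U$ to remove the instrument, and over $U$ to obtain the MTE.
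The shortcut works because a directly assigned treatment does not depend on the selection unobservable, so the MTE is integrated over the whole unit interval.
The normalized model keeps its role in identifying the MTE from data, and in evaluating policies that act through self-selection \citep{cx2022,liu2026}.

\appendix
\section{Proofs}

\subsection{Proof of Corollary \ref{c:index}}\label{app:index}
\begin{proof}
The first paragraph of the proof of Theorem \ref{t:main} uses only exogeneity, exclusion, and integrability, so $E[\Delta\mid Z]=E[\Delta\mid X]$.
Taking $(A,B)=(V,X)$ in \eqref{eq:total} gives $E[\Delta\mid X]=\int_0^1M_V(u,X)\,du$.
Substitute these into $W(G)=E[Y_0]+E[1\{Z\in G\}E[\Delta\mid Z]]$.
\end{proof}

\subsection{Verification of the example in \eqref{eq:example}}\label{app:example}
Assumption \ref{a:model} holds because $\tilde U$ is normal and independent of $Z_0$, and both potential outcomes are functions of $\tilde U$.
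The variable $T=(\tilde U+Z_0)/\sqrt2$ is standard normal, so $V=\Phi(T)$ is uniform.
By symmetry, $E[\tilde U\mid T]=(\tilde U+Z_0)/2$, and therefore $M_V(u,x)=\Phi^{-1}(u)/\sqrt2$.
This function integrates to zero over $(0,1)$, so all three terms in \eqref{eq:chain} vanish.

Given $Z$, the variable $T$ is normal with variance $1/2$, so $V$ is not uniform and \eqref{eq:old1} fails.
Finally, $(Z,V)$ determines $\tilde U$, so $E[\Delta\mid Z,V]=\tilde U$.
This differs almost surely from $M_V(V,X)=(\tilde U+Z_0)/2$, so \eqref{eq:old2} fails too. \qed

\end{document}
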